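\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A short proof of existence and stability for fuzzy fractional boundary value problems constrained by variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract}. Wu, Zhang, Chen, Xiao, Wang and Yang proved that a fuzzy fractional differential inclusion with integral boundary conditions, coupled with a monotone variational inequality, has a mild solution. In this paper, their theorem is obtained from one application of the Schauder--Tychonoff theorem to an explicit single-valued map. The proof uses no set-valued fixed point theorem, no measurable selection theorem, no result on the solution sets of variational inequalities and no sequence of approximate problems. It also dispenses with their smallness condition. The same lemmas give a short proof of their stability theorem under weaker hypotheses. Two examples are included.

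\noindent\hrulefill

\section{Introduction}
Fix $J=[0,T]$, $q\in(1,2]$, $\alpha\in[0,1]$ and a nonempty closed convex set $K\subset R^m$. Throughout, the functions
$$Q:J\times R^n\to R^m,\quad S:R^m\to R^m,\quad g:J\times R^n\to R^{n\times m},\quad c_1,c_2:J\times R^n\to R^n$$
are continuous, and $F:J\times R^n\to E^n$ is a fuzzy mapping. For $b\in R^m$, write $\mathrm{SOL}(K,b+S(\cdot))$ for the set of $u\in K$ satisfying the variational inequality (VI)
\begin{equation}\label{VI}
\langle b+S(u),v-u\rangle\geq0,\quad\forall\,v\in K.
\end{equation}
We are concerned with the following problem, introduced by Wu et al. \cite{Wu} under the name BFFDVI:
\begin{equation}\label{P}
\left\{
\begin{array}{l}
{}^C_0D_t^q\,y(t)\in\left[F_{(t,y(t))}\right]_\alpha+g(t,y(t))u(t),\quad a.e.\;t\in J,\\[2pt]
u(t)\in\mathrm{SOL}\left(K,Q(t,y(t))+S(\cdot)\right),\quad a.e.\;t\in J,\\[2pt]
y(0)=\int_0^Tc_1(\tau,y(\tau))d\tau,\quad y(T)=\int_0^Tc_2(\tau,y(\tau))d\tau,
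\end{array}
\right.
\end{equation}
where ${}^C_0D_t^q$ is the Caputo derivative.

Problem (\ref{P}) is a differential variational inequality. In 2008, Pang and Stewart \cite{PS} developed the finite-dimensional theory of such systems, in which a standard step is to regard the solution set of the VI as a set-valued function of the state. In 2013, Chen and Wang \cite{CW} analyzed time-stepping methods that regularize the VI. Fuzzy fractional initial value problems of this kind were treated by Wu et al. in 2021 and 2024 \cite{WWHWW,WLZX}, and in 2022 Tam et al. \cite{THO} solved a related fuzzy fractional inclusion with the Bohnenblust--Karlin theorem. For (\ref{P}) itself, the only existence proof we know is that of \cite[Theorem 3.1]{Wu}. It assumes hypotheses (A$_1$)--(A$_7$) of Section 3, together with
\begin{equation}\label{rho}
\rho=\frac{2L_FT^q}{\Gamma(q+1)}<1.
\end{equation}
The solution operator is split there into a set-valued contraction and a completely continuous set-valued map. The structure of the solution sets of (\ref{VI}), the existence of measurable selections and a closed graph argument are taken over from \cite{WWHWW}.

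Our aim is a proof that needs none of these. The difficulty is that the solutions of (\ref{VI}) may admit no continuous choice as $b$ varies. We therefore never solve the VI for a given state. Instead, $u$ is kept as a second unknown and is moved towards each test point at which it violates the inequality. This rule is continuous in the weak topology, and monotonicity shows in one line that no violation remains at a fixed point.

The ingredients are classical. The rule is modelled on the map in Nash's existence proof for equilibria \cite{Nash}. Averaging test points and then using monotonicity is the idea behind the Debrunner--Flor lemma \cite{DF} and Browder's partition of unity arguments \cite{Browder}. We also use Minty's trick \cite{Minty}, the truncation of Hartman and Stampacchia \cite{HS} and the selection of least norm \cite{AC}. Each of these steps is carried out in full below. What we add is their combination into the map (\ref{N}), which solves the VI and the boundary value problem at once.

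Section 2 fixes the notation and states the tools. Section 3 proves the existence theorem of \cite{Wu}, without (\ref{rho}). Section 4 proves the stability theorem of \cite{Wu} under weaker hypotheses. Section 5 contains two examples, and Section 6 sums up.

\section{Preliminaries}
We write $x^+=\max\{x,0\}$, $\mathbf 1_I$ for the indicator function of $I$, and $B_r$ for the closed Euclidean ball of radius $r$ about the origin. The space $C(J,R^n)$ has the maximum norm $\|\cdot\|_C$, and $\rightharpoonup$ means weak convergence in $L^2$. Let $\mathcal K$ be the separable metric space of nonempty compact convex subsets of $R^n$ with the Hausdorff distance $H$. The distance from a point to a set satisfies
\begin{equation}\label{dist}
|d(x,A)-d(x',A')|\leq\|x-x'\|+H(A,A').
\end{equation}

The space $E^n$ consists of the normal, fuzzy convex, upper semicontinuous fuzzy sets $\omega:R^n\to[0,1]$ with compact support $[\omega]_0$. Thus $[\omega]_0$ and the level sets $[\omega]_\beta=\{x:\omega(x)\geq\beta\}$, $0<\beta\leq1$, belong to $\mathcal K$. Put
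$$\|\omega\|=\max_{x\in[\omega]_0}\|x\|,\qquad \mathcal H(\omega_1,\omega_2)=\sup_{0\leq\beta\leq1}H([\omega_1]_\beta,[\omega_2]_\beta),\qquad \widetilde F(t,z)=\left[F_{(t,z)}\right]_\alpha.$$
A map $J\to E^n$ is strongly measurable if each of its level maps $J\to\mathcal K$ is Lebesgue measurable.

Since $q>1$, the kernel
$$\kappa(t,\tau)=\frac1{\Gamma(q)}\left[\left((t-\tau)^+\right)^{q-1}-\frac tT(T-\tau)^{q-1}\right]$$
is continuous on $J\times J$. For continuous $y$ and integrable $f,u$, set
\begin{align}\label{Phi}
\Phi(y,f,u)(t)={}&\int_0^T\kappa(t,\tau)\left[f(\tau)+g(\tau,y(\tau))u(\tau)\right]d\tau\nonumber\\
&+\left(1-\frac tT\right)\int_0^Tc_1(\tau,y(\tau))d\tau+\frac tT\int_0^Tc_2(\tau,y(\tau))d\tau.
\end{align}

\begin{definition}\cite[Definition 2.3]{Wu}
A mild solution of (\ref{P}) is a pair consisting of $y\in C(J,R^n)$ and an integrable $u:J\to K$ such that $y=\Phi(y,f,u)$ for some $f\in L^1(J,R^n)$, where
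$$f(t)\in\widetilde F(t,y(t)),\qquad u(t)\in\mathrm{SOL}(K,Q(t,y(t))+S(\cdot)),\qquad a.e.\;t\in J.$$
\end{definition}

For a nonempty compact convex set $A\subset R^l$, let
$$U(A)=\{u\in L^2(J,R^l):u(t)\in A\ \ a.e.\},$$
always with the weak topology. It is a bounded closed convex subset of a separable Hilbert space, and hence is compact and metrizable. Besides this fact and the Arzel\`a--Ascoli theorem, the existence proof rests on the following result.

\begin{lemma}\label{ST}\cite{Tych} (Schauder--Tychonoff theorem)
Every continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.
\end{lemma}

\section{Existence results for BFFDVI}
The hypotheses of \cite[Theorem 3.1]{Wu}, other than (\ref{rho}), are the following.
\begin{enumerate}
\item[(A$_1$)] $\mathcal H(F_{(t,z_1)},F_{(t,z_2)})\leq L_F\|z_1-z_2\|$ for some $L_F>0$ and all $t,z_1,z_2$.
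\item[(A$_2$)] Each map $F_{(\cdot,z)}$ is strongly measurable.
\item[(A$_3$)] There is $p\in L^\infty(J)$ such that, for each $z$, $\|F_{(t,z)}\|\leq p(t)$ for a.e. $t$.
\item[(A$_4$)] $g$ is bounded.
\item[(A$_5$)] $Q$ is bounded, say $\|Q\|\leq\eta_Q$.
\item[(A$_6$)] $S$ is monotone on $K$, that is, $\langle S(u)-S(v),u-v\rangle\geq0$ for $u,v\in K$, and for some $u_0\in K$
$$\liminf_{u\in K,\ \|u\|\to\infty}\frac{\langle S(u),u-u_0\rangle}{\|u\|^2}>0.$$
The last condition is vacuous if $K$ is bounded.
\item[(A$_7$)] $c_1$ and $c_2$ are bounded.
\end{enumerate}

Two routine lemmas take care of the fuzzy term and of the integral operator.

\begin{lemma}\label{sel}
Let (A$_1$)--(A$_3$) hold. For $y\in C(J,R^n)$, the map $t\mapsto\widetilde F(t,y(t))$ is measurable, and its values lie in $B_{\|p\|_{L^\infty}}$ for a.e. $t$. If $f_y(t)$ denotes the unique point of least norm in $\widetilde F(t,y(t))$, then $y\mapsto f_y$ is continuous from $C(J,R^n)$ to $L^2(J,R^n)$.
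\end{lemma}

\noindent\textbf{Proof.} If $y$ is a step function, the first assertion follows from (A$_2$) and (A$_3$). By (A$_1$), it passes to uniform limits of step functions.

The point $\mu(A)$ of least norm depends continuously on $A\in\mathcal K$. Indeed, if $A_k\to A$, then (\ref{dist}) gives $\|\mu(A_k)\|=d(0,A_k)\to d(0,A)$ and $d(\mu(A_k),A)\to0$. So $\{\mu(A_k)\}$ is bounded, and $\mu(A)$ is its only cluster point. Hence $f_y$ is measurable, and $y_k\to y$ implies $f_{y_k}\to f_y$ pointwise by (A$_1$), and in $L^2$ by dominated convergence. \hfill$\Box$

\begin{lemma}\label{cpt}
Let (A$_4$) and (A$_7$) hold, and let $r>0$. Then $\Phi$ maps $C(J,R^n)\times U(B_r)\times U(B_r)$ continuously into a compact convex set $Y_r\subset C(J,R^n)$.
\end{lemma}

\noindent\textbf{Proof.} In (\ref{Phi}), uniformly bounded functions are integrated against the uniformly continuous kernels $\kappa(t,\tau)$, $1-t/T$ and $t/T$. The range of $\Phi$ is therefore bounded and equicontinuous. So is its closed convex hull $Y_r$, which is compact by the Arzel\`a--Ascoli theorem.

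Let $y_k\to y$, $f_k\rightharpoonup f$ and $u_k\rightharpoonup u$. Then $g(\cdot,y_k)\to g(\cdot,y)$ and $c_i(\cdot,y_k)\to c_i(\cdot,y)$ uniformly, and so $f_k+g(\cdot,y_k)u_k\rightharpoonup f+g(\cdot,y)u$. Thus $\Phi(y_k,f_k,u_k)\to\Phi(y,f,u)$ pointwise, and uniformly by equicontinuity. \hfill$\Box$

\medskip
The next lemma is the heart of the proof.

\begin{lemma}\label{core}
Let (A$_1$)--(A$_4$) and (A$_7$) hold. If $K$ is compact and $S$ is monotone on $K$, then BFFDVI (\ref{P}) has a mild solution.
\end{lemma}

\noindent\textbf{Proof.} Choose $r>\|p\|_{L^\infty}$ with $K\subset B_r$, and a countable dense set $D\subset K$. List as $(w_j,I_j)$, $j\geq1$, all pairs formed by a point of $D$ and a closed subinterval of $J$ with rational endpoints.

{\bf Step 1.} We construct a map and find a fixed point.

For $(y,u)\in Y_r\times U(K)$, put
$$e_j=\int_{I_j}\left\langle Q(t,y(t))+S(w_j),\,u(t)-w_j\right\rangle dt,\qquad a_j=2^{-j}\min\{1,e_j^+\},$$
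and
\begin{equation}\label{N}
\Psi(y,u)=\Big(\Phi(y,f_y,u),\ \ u+\sum_{j\geq1}a_j\mathbf 1_{I_j}\,(w_j-u)\Big).
\end{equation}
By Lemmas \ref{sel} and \ref{cpt}, the first component is a continuous map into $Y_r$. Since $a_j\geq0$ and $\sum a_j\leq1$, the value of the second component at a.e. $t$ is a limit of convex combinations of $u(t),w_1,w_2,\dots$. So this component lies in $U(K)$.

If $y_k\to y$ and $u_k\rightharpoonup u$, the first factor in $e_j$ converges uniformly and the second weakly. Hence $e_j$ and $a_j$ are continuous functions of $(y,u)$, and each term of the series in (\ref{N}) is continuous into $L^2$ with its weak topology. The $j$th term is bounded by $2^{1-j}r$, so the same is true of the sum. Thus $\Psi$ maps the compact convex set $Y_r\times U(K)$ continuously into itself. By Lemma \ref{ST}, it has a fixed point $(y,u)$, that is,
\begin{equation}\label{fix}
y=\Phi(y,f_y,u),\qquad\sum_{j\geq1}a_j\mathbf 1_{I_j}(t)\,(u(t)-w_j)=0\quad a.e.
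\end{equation}
After changing $u$ on a null set, we may assume that $u(t)\in K$ for all $t$.

{\bf Step 2.} We show that $e_j\leq0$ for every $j$ at this point.

Take the inner product of the second equation in (\ref{fix}) with the bounded function $Q(t,y(t))+S(u(t))$, and integrate term by term. Since $S$ is monotone,
$$0=\sum_{j\geq1}a_j\int_{I_j}\left\langle Q(t,y(t))+S(u(t)),\,u(t)-w_j\right\rangle dt\ \geq\ \sum_{j\geq1}a_je_j.$$
Each $a_je_j$ is nonnegative, and it is positive if $e_j>0$. Hence $e_j\leq0$ for all $j$.

{\bf Step 3.} We show that $u(t)$ solves the VI for a.e. $t$.

By Step 2, for each $w\in D$ the function $\langle Q(t,y(t))+S(w),w-u(t)\rangle$ has a nonnegative integral over every subinterval with rational endpoints, and so is nonnegative a.e. As $D$ is countable and dense and $S$ is continuous, for all $t$ outside one null set we have
$$\langle Q(t,y(t))+S(w),\,w-u(t)\rangle\geq0,\quad\forall\,w\in K.$$
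Given $v\in K$, take $w=u(t)+s(v-u(t))$ with $0<s\leq1$, divide by $s$ and let $s\to0$. This gives $\langle Q(t,y(t))+S(u(t)),v-u(t)\rangle\geq0$. By the first equation in (\ref{fix}), $(y,u)$ is a mild solution. \hfill$\Box$

\medskip
The main theorem follows by truncation.

\begin{theorem}\label{main}
Let (A$_1$)--(A$_7$) hold. Then BFFDVI (\ref{P}) has a mild solution.
\end{theorem}

\noindent\textbf{Proof.} By (A$_5$) and (A$_6$), there are $\gamma>0$ and a sufficiently large $\delta>\|u_0\|$ such that
\begin{equation}\label{coer}
\langle Q(t,z)+S(w),\,w-u_0\rangle\geq\gamma\delta^2-\eta_Q(\delta+\|u_0\|)>0
\end{equation}
for all $(t,z)$ and all $w\in K$ with $\|w\|=\delta$. Lemma \ref{core} gives a mild solution $(y,u)$ of the problem with $K\cap B_\delta$ in place of $K$. Let $t$ be a time at which its VI holds. Testing with $u_0$ and comparing with (\ref{coer}), we get $\|u(t)\|<\delta$. So for each $v\in K$, the point $u(t)+s(v-u(t))$ lies in $K\cap B_\delta$ for small $s>0$. Testing with this point gives $\langle Q(t,y(t))+S(u(t)),v-u(t)\rangle\geq0$. Hence $(y,u)$ is a mild solution of (\ref{P}). \hfill$\Box$

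\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.1]{Wu}. Condition (\ref{rho}) was not used, and (A$_1$) served only to make $\widetilde F(t,\cdot)$ continuous.
\end{remark}

\begin{remark}
It is natural to compare the proof with two standard alternatives. Replacing the Krasnoselskii theorem in \cite{Wu} by the Bohnenblust--Karlin theorem would remove the contraction estimate, and (\ref{rho}) with it. One would still have to show that the solution sets of (\ref{VI}) are nonempty, convex, bounded and upper semicontinuous in $b$, that they have measurable selections, and that the resulting integral operator has a closed graph. Replacing $S$ by $S+\varepsilon\,\mathrm{Id}$ would give single-valued maps. It would require solvability, continuous dependence and uniform bounds for the regularized VIs, then a fixed point for each $\varepsilon$, and then a passage to the limit. Steps 1 and 2 above take the place of these arguments. Even the solvability of (\ref{VI}) is not used.
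\end{remark}

\section{Stability results for BFFDVI}
Let $X_1,X_2$ be metric spaces, $\widehat S:R^m\times X_1\to R^m$ and $\widehat K:X_2\to2^{R^m}$. The parametric problem PBFFDVI of \cite{Wu} is (\ref{P}) with $S=\widehat S(\cdot,\xi)$ and $K=\widehat K(\varsigma)$. Denote its set of mild solutions by $\Sigma(\xi,\varsigma)$. Recall that a set-valued map $\Lambda$ is upper semicontinuous (u.s.c.) if $\{x:\Lambda(x)\subset O\}$ is open for each open $O$, and lower semicontinuous (l.s.c.) if $\{x:\Lambda(x)\cap O\neq\emptyset\}$ is open for each open $O$. We assume the following.
\begin{enumerate}
\item[(B$_1$)] $\widehat S$ is continuous, and $\langle\widehat S(u,\xi)-\widehat S(v,\xi),u-v\rangle>0$ whenever $u\neq v$.
\item[(B$_2$)] $\widehat K$ is u.s.c. and l.s.c., and its values are nonempty, compact and convex.
\end{enumerate}
The first lemma is well known, and we include its proof.

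\begin{lemma}\label{sigma}
Let (B$_1$) and (B$_2$) hold. Then $\mathrm{SOL}(\widehat K(\varsigma),b+\widehat S(\cdot,\xi))$ consists of one point $\sigma(b,\xi,\varsigma)$, and $\sigma$ is continuous on $R^m\times X_1\times X_2$.
\end{lemma}

\noindent\textbf{Proof.} The solutions are the fixed points of $w\mapsto P(w-b-\widehat S(w,\xi))$, where $P$ is the metric projection onto $\widehat K(\varsigma)$. So one exists by Lemma \ref{ST}. Testing two solutions against each other and adding, we see from (B$_1$) that they coincide.

Let $(b_k,\xi_k,\varsigma_k)\to(b,\xi,\varsigma)$ and $w_k=\sigma(b_k,\xi_k,\varsigma_k)$. Since $\widehat K$ is u.s.c., $d(w_k,\widehat K(\varsigma))\to0$. So $\{w_k\}$ is bounded, and any cluster point $w$ lies in $\widehat K(\varsigma)$. Since $\widehat K$ is l.s.c., each $v\in\widehat K(\varsigma)$ is a limit of points $v_k\in\widehat K(\varsigma_k)$. Passing to the limit along a subsequence in $\langle b_k+\widehat S(w_k,\xi_k),v_k-w_k\rangle\geq0$ shows that $w=\sigma(b,\xi,\varsigma)$. Hence $w_k\to\sigma(b,\xi,\varsigma)$. \hfill$\Box$

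\medskip
Thus every $(y,u)\in\Sigma(\xi,\varsigma)$ satisfies $u(t)=\sigma(Q(t,y(t)),\xi,\varsigma)$ a.e. As in \cite{Wu}, we identify $u$ with this continuous function and regard $\Sigma(\xi,\varsigma)$ as a subset of $C(J,R^n)\times C(J,R^m)$.

\begin{theorem}\label{stab}
Let (A$_1$)--(A$_4$), (A$_7$), (B$_1$) and (B$_2$) hold. Then $\Sigma$ is u.s.c., its graph is closed, and its values are nonempty and compact.
\end{theorem}

\noindent\textbf{Proof.} The values are nonempty by Lemma \ref{core}. Let $(\xi_k,\varsigma_k)\to(\xi,\varsigma)$ and $(y_k,u_k)\in\Sigma(\xi_k,\varsigma_k)$. It suffices to find a subsequence converging to a point of $\Sigma(\xi,\varsigma)$. This gives the closed graph and the compact values at once. It also shows that such a sequence cannot stay outside an open set containing $\Sigma(\xi,\varsigma)$, which is upper semicontinuity.

{\bf Step 1.} We extract a limit.

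Write $y_k=\Phi(y_k,f_k,u_k)$ with $f_k(t)\in\widetilde F(t,y_k(t))$ a.e. By Lemma \ref{sel} and (B$_2$), there is $r$ such that all $f_k$ and $u_k$ take values in $B_r$ a.e. Then $y_k\in Y_r$ by Lemma \ref{cpt}, so along a subsequence $y_k\to y$ and $f_k\rightharpoonup f\in U(B_r)$. The points $(Q(t,y_k(t)),\xi_k,\varsigma_k)$ and their limits lie in a compact set, on which $\sigma$ is uniformly continuous. Hence $u_k$ converges uniformly to $u=\sigma(Q(\cdot,y),\xi,\varsigma)$, which solves the limiting VI. Lemma \ref{cpt} gives $y=\Phi(y,f,u)$.

{\bf Step 2.} We show that $f(t)\in\widetilde F(t,y(t))$ a.e.

By Lemma \ref{sel} and (\ref{dist}), the functional
$$\Delta(h)=\int_0^Td\big(h(t),\widetilde F(t,y(t))\big)dt$$
is well defined and norm continuous on $L^2(J,R^n)$. It is convex, and hence weakly lower semicontinuous. By (A$_1$), $\Delta(f_k)\leq L_FT\|y_k-y\|_C\to0$. So $\Delta(f)=0$, and $(y,u)\in\Sigma(\xi,\varsigma)$. \hfill$\Box$

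\begin{remark}
Theorem \ref{stab} contains \cite[Lemma 4.3 and Theorem 4.1]{Wu}. There it is further assumed that $g$, $Q$, $c_1$ and $c_2$ satisfy Lipschitz conditions, that $\widehat S$ is strongly monotone, and that a contraction constant $\widetilde\lambda$ built from these data is less than $1$.
\end{remark}

\section{Numerical examples}
Both examples lie outside the hypotheses of \cite{Wu}.

\begin{example}\label{ex1}
Take $n=m=1$, $T=1$, $q=3/2$ and $K=R$. Let $F_{(t,z)}$ be the triangular fuzzy number with level sets $5\cos z+[\beta-1,1-\beta]$, and put
$$g=1,\quad Q(t,z)=c_1(t,z)=\sin z,\quad c_2(t,z)=\cos z,\quad S(u)=(u-1)^+-(-u-1)^+.$$
Then (A$_1$)--(A$_7$) hold with $L_F=5$, $p=6$, $\eta_Q=1$ and $u_0=0$, so Theorem \ref{main} gives a mild solution. Here $\rho=10/\Gamma(5/2)\approx7.52$. The solution set of (\ref{VI}) is $\{1-b\}$ for $b<0$, $[-1,1]$ for $b=0$ and $\{-1-b\}$ for $b>0$. Thus $u$ cannot be eliminated as a continuous function of the state.
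\end{example}

\begin{example}
Keep $T,q,F,g,Q,c_1,c_2$ from Example \ref{ex1}. For $\xi,\varsigma\in R$, let
$$\widehat S(u,\xi)=u^3+\xi,\qquad\widehat K(\varsigma)=[-1-\varsigma^2,\,1+\varsigma^2].$$
Then (B$_1$) and (B$_2$) hold, although $\widehat S(\cdot,\xi)$ is not strongly monotone. By Theorem \ref{stab}, the solution map is u.s.c. with nonempty compact values.
\end{example}

\section{Conclusions}
After truncation of $K$, a mild solution of BFFDVI (\ref{P}) is obtained as a fixed point of the single continuous map (\ref{N}). This proves the existence theorem of \cite{Wu} without set-valued fixed point theory and without a smallness condition, and the same lemmas yield the stability theorem. The fractional derivative and the boundary conditions enter only through Lemma \ref{cpt}, so the proofs remain valid for any operator $\Phi$ with the property stated there.

\end{document}
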